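# Quantile-Only Regression: Shortest Confidence Intervals under Fixed Disclosure

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a few sample quantiles are disclosed for each group, regression coefficients defined through group means are only partially identified. The existing confidence region requires a consistent covariance estimator. We show that the release supports no such estimator, and that none is needed to cover a coefficient. For a linear combination of bounded group means, retain the values under which the observed release can have probability at least $\alpha$. Every valid nonrandomized closed confidence set contains this interval at every release. We prove that the interval is itself valid, up to an exponentially small error and an adjustment at boundary releases. It can lie strictly inside the estimated identified set. With $n$ observations per group, an asymptotically smallest confidence bound exists for $K$ evenly spaced quantiles if and only if $K=o(\sqrt n)$. For a fixed grid, the corresponding threshold for the number of groups is $\sqrt{n\log n}$.

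## 1. Introduction

Statistical releases often describe each group by its size and a few sample quantiles. Iwasawa and Nakanishi (2026), hereafter IN, study linear models for the group means behind such a release. For a fixed grid and bounded outcomes, they derive the sharp identified set and a confidence region that covers it.

Their coverage theorem assumes a consistent estimator of the covariance of the estimated bounds. That covariance depends on the densities at the disclosed quantiles. IN note that their finite-difference estimator need not be consistent, and they discuss additional disclosure as a remedy. The reader of a published table usually cannot obtain it.

We consider three questions. Can the identified set be covered at the usual rate from the release alone? If the aim is to cover the coefficient, is there a best interval? How do the numbers of quantiles and groups affect the answer?

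First, root-$N$ coverage of the identified set is impossible. Any root-$N$ consistent upper limit for a projection of the set has worst-case asymptotic coverage at most one half, even over fixed smooth distributions.

Second, a shortest interval for the coefficient exists. A valid procedure must retain any value that gives the observed release probability greater than $\alpha$. This requirement is ordinarily far from sufficient. Under fixed disclosure it is sufficient up to an exponentially small error. The resulting interval is optimal release by release, so no loss function or ordering of the sample space has to be chosen.

Third, this optimality is a property of coarse releases. It ends at order $\sqrt n$ quantiles or, for a fixed grid, at order $\sqrt{n\log n}$ groups.

These optimality results concern a given linear combination of group means. For overidentified models we also obtain a finite-sample region for the coefficient vector, and we show how far the optimality extends.

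A related literature bounds the mean of a bounded variable from the complete sample. It includes Anderson (1969), Gaffke (2005), Phan et al. (2021), Vlassis and Thomas (2026), and Ming et al. (2026). Buehler (1957) constructs bounds that are optimal for a given ordering of the samples, and Bissias and Learned-Miller (2026) study Gaffke's bound from that viewpoint. Without a fixed ordering, the results we know are negative. Kabaila and Lloyd (2000) give conditions under which no best limit exists. Learned-Miller and Bissias (2025) prove nonexistence for the mean on every finite support with at least two points and every sample size above one.

The closest construction is the auditing bound of Fienberg et al. (1977). It maximizes the mean subject to a lower bound on the probability of outcomes dominated by the observed one. These events are not nested, so Buehler's validity argument does not apply, as Learned-Miller and Bissias observe. Our main step proves validity for a bound of this kind when the disclosed ranks are well separated.

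We also use two familiar ideas. Optimizing over distributions on the observed values comes from empirical likelihood (Owen, 1988). Using a one-sided level at both ends of a wide identified set comes from Imbens and Manski (2004); see also Stoye (2009).

Section 2 defines the interval. Sections 3 and 4 treat fixed and increasing disclosure, and Section 5 concludes. Proofs are in the Supplemental Material.

## 2. Model and Likelihood

There are $G$ groups with sizes $n_g$. Put $N=\sum_g n_g$ and $n=\min_g n_g$. The grid is $0=\tau_0<\tau_1<\dots<\tau_{K+1}=1$, with smallest gap $\delta$. Throughout, $0<\alpha<1/2$.

**Assumption 1 (Sampling).** Given their sizes, the groups are independent i.i.d. samples from distributions $F_g$ on known intervals $[\underline y_g,\overline y_g]$ of positive length.

**Assumption 2 (Design).** $n\delta\ge1$.

Let $\mathcal F$ contain all such $F=(F_1,\dots,F_G)$. Write $Q_g$ for the quantile function and $m_g$ for the mean of $F_g$. The *release* $\hat q$ consists of the order statistics $\hat q_{gk}$ of ranks $\lceil n_g\tau_k\rceil$, $k=1,\dots,K$. These ranks are distinct by Assumption 2.

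For any possible release $q$, set $q_{g0}=\underline y_g$ and $q_{g,K+1}=\overline y_g$. The mean bounds of IN are
$$
\underline m_g(q)=\sum_{k=0}^K(\tau_{k+1}-\tau_k)q_{gk},\qquad
\overline m_g(q)=\sum_{k=0}^K(\tau_{k+1}-\tau_k)q_{g,k+1}.
$$

The target is
$$
\theta(F)=\sum_g\lambda_gm_g,
$$
with known nonzero weights. If $m_g=X_g'\beta_0$ and $\sum_g\lambda_gX_g=c$, then $\theta=c'\beta_0$. Coefficients of a weighted least-squares projection of the means have the same form, with the sum taken over the groups that contribute. Let $[\underline\theta(q),\overline\theta(q)]$ be the range of $\theta$ allowed by the mean bounds, and put $R=\sum_g|\lambda_g|(\overline y_g-\underline y_g)$.

A confidence set is *valid* if it is a nonrandomized function of the release and covers $\theta(F)$ with probability at least $1-\alpha$ for every $F\in\mathcal F$. Valid upper bounds are defined likewise.

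We may write $\hat q_{gk}=Q_g(V_{gk})$, or $\hat q=Q(V)$, where the $V_{gk}$ are uniform order statistics of the disclosed ranks. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives
$$
P\Big(\max_{g,k}|V_{gk}-\tau_k|>\rho\Big)\le2Ge^{-2n\rho^2}.\tag{1}
$$

Consider arrays $x$ with $0\le x_{g0}\le\dots\le x_{gK}\le1$, and set $x_{g,-1}=0$ and $x_{g,K+1}=1$. Let $F^{x,q}$ put mass $x_{gk}-x_{g,k-1}$ at $q_{gk}$ for $k=0,\dots,K+1$. Its target value is
$$
\theta(x,q)=\sum_g\lambda_g\Big\{\overline y_g-\sum_{k=0}^Kx_{gk}(q_{g,k+1}-q_{gk})\Big\}.\tag{2}
$$
Under $F^{x,q}$, the release equals $q$ with probability at least
$$
\Lambda(x)=P\big(x_{g,k-1}<V_{gk}\le x_{gk}\ \text{ for all }g\text{ and }1\le k\le K\big),
$$
with equality when there are no ties. Define the *likelihood interval*
$$
I_\alpha(q)=\{\theta(x,q):\Lambda(x)\ge\alpha\}=[L_\alpha(q),U_\alpha(q)].
$$
If it is empty, put $L_\alpha=\infty$ and $U_\alpha=-\infty$.

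The function $\Lambda$ is a product of multinomial probabilities and does not depend on $q$. It is log-concave (Lemma B.1), so each endpoint solves a convex program.

## 3. Fixed Quantile Disclosure: Impossibility and Optimality

Limits in this section hold $G$ and the grid fixed, with $n_g/N\to\pi_g>0$.

### 3.1 Coverage of the Identified Set

Suppose the $X_g$ span $\mathbb R^p$ and some $\beta^\circ$ satisfies $\underline y_g<X_g'\beta^\circ<\overline y_g$ for all $g$. Let $\mathcal F_{\rm lin}\subset\mathcal F$ impose the linear model. Let $\mathcal F_{\rm sm}\subset\mathcal F_{\rm lin}$ further require each $Q_g$ to be a smooth bijection from $[0,1]$ to $[\underline y_g,\overline y_g]$ with positive derivative.

For $c\ne0$, define
$$
b(q)=\max\{c'\beta:\underline m_g(q)\le X_g'\beta\le\overline m_g(q)\text{ for all }g\}.\tag{3}
$$
At the population quantiles $q(F)$, this is the upper endpoint of the identified set for $c'\beta_0$.

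**Theorem 1 (No root-$N$ coverage of the identified set).** Let $\hat b_N$ be a function of the release with $\hat b_N-b(q(F))=O_p(N^{-1/2})$ for every $F\in\mathcal F_{\rm sm}$. Then
$$
\inf_{F\in\mathcal F_{\rm sm}}\liminf_{N\to\infty}P_F\{\hat b_N\ge b(q(F))\}\le\tfrac12 .
$$
Moreover, no function of the release consistently estimates the asymptotic covariance matrix $\Omega$ of the estimated mean bounds throughout $\mathcal F_{\rm sm}$.

A better covariance estimator therefore cannot deliver the guarantee of IN on this class. We turn to coverage of the coefficient.

### 3.2 The Shortest Interval

The following necessary condition is the elementary argument behind Buehler's bounds.

**Theorem 2 (Necessity).** Suppose $\max\Lambda>\alpha$. Every valid confidence set $C$ with closed values satisfies $I_\alpha(q)\subseteq C(q)$ for all $q$. If $C$ has a closed graph, it suffices to assume coverage at distributions with smooth positive densities.

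Our main result is the converse. Put
$$
\varepsilon=2G\exp\Big(-\frac{n\delta^2}{2G^2K^2}\Big),\qquad
e(q)=\sum_g|\lambda_g|\min(q_{g1}-\underline y_g,\ \overline y_g-q_{gK}).
$$
Call $q$ *interior* if
$$
\delta\,e(q)\ge R\sqrt{2\log(4G)/n}.
$$
For large $n$ this holds as soon as one group's quantiles stay away from its support endpoints. Let $C_\alpha(q)=I_\alpha(q)$ at interior releases, and $C_\alpha(q)=I_{\alpha/2}(q)$ otherwise.

**Theorem 3 (Finite-sample validity).** For every $F\in\mathcal F$,
$$
P_F\{\theta>U_\alpha(\hat q)\}\le\alpha+\varepsilon,\qquad
P_F\{\theta<L_\alpha(\hat q)\}\le\alpha+\varepsilon .
$$
If $\varepsilon\le1/2$, then also $P_F\{\theta\notin C_\alpha(\hat q)\}\le\alpha+\varepsilon$.

The proof exploits a difference of scales. Each disclosed quantile enters the upper bound with weight of order $\delta$, whereas sampling error moves only $O(n^{-1/2})$ of probability mass. One high quantile therefore cannot be offset by low values of the others. The bound fails essentially on a single orthant in $V$, and $\Lambda$ measures the probability of that orthant.

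**Corollary 1 (Shortest interval).** Suppose $\varepsilon\le\alpha/2$. Then $C_{\alpha-\varepsilon}$ is valid. For every valid $C$ with closed values and every interior $q$,
$$
C_{\alpha-\varepsilon}(q)\subseteq C(q)+[-\eta,\eta],\qquad
\eta=\frac{4R\,\varepsilon}{\alpha\log(1/\alpha)}.
$$

For two groups reporting medians, $\varepsilon=4e^{-n/32}$, which is below $0.0004$ at $n=300$. For one group reporting quartiles, $\varepsilon=2e^{-n/288}$.

Since $\max\Lambda\ge1-\varepsilon$, the interval is essentially a likelihood-ratio interval with critical value $-2\log\alpha$. This is the $1-\alpha$ quantile of a chi-squared distribution with *two* degrees of freedom, whatever $G$ and $K$ are.

### 3.3 Asymptotic Expansion

Let $Z_{gk}=\pi_g^{-1/2}\mathbb B_g(\tau_k)$ for independent Brownian bridges $\mathbb B_g$. Put $d_{gk}=\lambda_g(q_{g,k+1}-q_{gk})$ if $\lambda_g>0$, and $d_{gk}=|\lambda_g|(q_{gk}-q_{g,k-1})$ otherwise. Inequalities between arrays are coordinatewise.

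**Proposition 1 (Orthant critical value).** For each $q$,
$$
U_\alpha(q)=\overline\theta(q)+\frac{\kappa_\alpha(q)+o(1)}{\sqrt N},\qquad
\kappa_\alpha(q)=\sup\{d'h:P(Z\ge h)\ge\alpha\}.
$$

The orthant $\{Z\ge h\}$ lies in the half-space $\{d'Z\ge d'h\}$. Thus $\kappa_\alpha$ never exceeds the normal critical value for $d'Z$. It can even be negative.

**Example 1 (An interval inside the estimated identified set).** Let $G$ groups of common odd size $n$ have outcomes in $[0,1]$, and let $\theta$ be the average of their means. Suppose each group reports only a median, equal to $1/2$. The estimated identified set is $[1/4,3/4]$.

Symmetry and log-concavity give $I_\alpha=[x_*/2,\,1-x_*/2]$, where $P(V_{11}\le x_*)=\alpha^{1/G}$. This lies strictly inside $[1/4,3/4]$ exactly when $2^{-G}<\alpha$. With five large groups, a valid 95% interval is therefore narrower than the estimated identified set.

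The endpoint $3/4$ is compatible with population medians of $1/2$. However, the distributions attaining it produce all five observed sample medians with probability at most $1/32$.

### 3.4 Overidentified Models

When $G=p$, the linear model imposes no restriction, and Corollary 1 applies directly. For general $G$, applying Theorem 3 to each group and using independence gives the following region.

**Corollary 2 (Region for the coefficient vector).** Let $\alpha_G=1-(1-\alpha)^{1/G}$ and $\varepsilon_1=2\exp\{-n\delta^2/(2K^2)\}<\alpha_G$. Let $C^{(g)}$ be the interval $C_{\alpha_G-\varepsilon_1}$ for $m_g$, computed from group $g$ alone. Then
$$
\{\beta:X_g'\beta\in C^{(g)}\text{ for all }g\}
$$
covers $\beta_0$ with probability at least $1-\alpha$ on $\mathcal F_{\rm lin}$.

This is a polytope of the form used by IN, but it requires no density estimate.

The linear restriction does not allow improvement on the likelihood bound at releases where its weights solve the dual of (3).

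**Proposition 2 (Optimality under the restriction).** Fix $q$. Suppose exactly $p$ inequalities bind at a solution of (3), and the corresponding $X_g$, $g\in\mathcal A$, are linearly independent. Suppose also that $c=\sum_{g\in\mathcal A}\lambda_gX_g$ with all $\lambda_g\ne0$. Compute $U^\lambda_\alpha$ from these groups and weights. There is $a>0$ such that, for large $N$, every upper bound $U$ for $c'\beta_0$ that is valid on $\mathcal F_{\rm lin}$ satisfies
$$
U(q)\ge U_\alpha^\lambda(q)-e^{-aN}.
$$

The weights cannot be selected from the data without cost, even when all other inequalities are slack by a fixed margin.

**Proposition 3 (Slack groups cannot be ignored).** Let $G\ge2$ groups of size $n$ have a common mean and outcomes in $[0,1]$, and let each report its median. Write $U_{\alpha'}(y)$ for the one-group bound at median $y$. Suppose $U_n$ is valid in this model and
$$
U_n(q)\le U_{\alpha'}(\min_gq_g)+o(n^{-1/2})
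$$
for every fixed $q\in(0,1)^G$ with a unique smallest entry. Then $G\alpha'(1-\alpha')^{G-1}\le\alpha$.

For $G=2$ this already excludes $\alpha'=\alpha$. An overidentified model can therefore have an optimal bound for each set of binding constraints without having one bound that is optimal for all of them.

## 4. Asymptotic Theory: Increasing Disclosure

Now let $n_g=n\to\infty$, and allow $K$ or $G$ to grow. Define
$$
\alpha_n^*=\inf_U\ \sup_{F\in\mathcal F}P_F\{\theta>U(\hat q)\},
$$
where $U$ ranges over bounds that lie at or below every valid upper bound at every release. An *asymptotically smallest bound* exists if $\limsup\alpha_n^*\le\alpha$.

**Theorem 4 (Many quantiles).** Fix $G$ and let $\tau_k=k/(K+1)$.

1. If $K=o(\sqrt n)$, then $\limsup_n\sup_FP_F\{\theta>U_\alpha(\hat q)\}\le\alpha$, and hence $\limsup\alpha_n^*\le\alpha$.
2. If $\liminf K/\sqrt n>0$, then $\liminf\alpha_n^*>\alpha$.

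**Theorem 5 (Many groups).** Fix the grid.

1. If $G=o(\sqrt{n\log n})$, the conclusions of Theorem 4(1) hold for arbitrary weights and supports.
2. If $G/\sqrt{n\log n}\to\infty$, with equal positive weights and a common support, then $\alpha_n^*\to1$.

The negative parts use only monotone competitors. Restricting attention to monotone bounds would not move either threshold.

## 5. Conclusion

A fixed set of disclosed quantiles does not support root-$N$ coverage of the identified set. It does support an essentially shortest interval for a given linear combination of group means, obtained by comparing the probability of the release with $\alpha$.

The optimality is among nonrandomized procedures with uniform coverage. We do not claim that the exponent in $\varepsilon$ is sharp, and it is useful only when $n$ is large relative to $(GK/\delta)^2$. Remaining problems include the exact exponent and the best allocation of error across constraints in overidentified models.

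## Supplemental Material A: Proofs

**Normalization and notation.** Suppose $\lambda_g<0$. In that group, replace $Q_g(u)$ by $-Q_g(1-u)$, $V_{gk}$ by $1-V_{g,K+1-k}$, $\tau_k$ by $1-\tau_{K+1-k}$, and $x_{gk}$ by $1-x_{g,K-k}$. This reverses the sign of the weight and preserves $\Lambda$, $\delta$, and (1). The new variables are uniform order statistics whose ranks are within one of $n_g$ times their grid points.

After rescaling outcomes, we may therefore assume $\theta=\sum_gm_g$ in the proofs of Theorems 3–5 and Proposition 1. The grid may then depend on the group. Write $j=(g,k)$ for $1\le k\le K$, write $\tau_j$ for its grid point, and put $J=GK$.

For a given $F$, the *failure set* is
$$
A=\{v:U_\alpha(Q(v))<\theta(F)\},
$$
where $v$ ranges over possible values of $V$. Since $U_\alpha$ and $Q$ are nondecreasing, $A$ is closed under decreasing coordinates. Let $W_\rho=\prod_j[\tau_j-\rho,\tau_j+\rho]$. The quantities $l_j,w_j,D_j,\gamma$ are defined in Lemma B.2. Constants $C$ may change between lines and never depend on $F$ or $n$.

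### A-1. Proof of Theorem 1

**Step 1: a family of distributions.** Start from a member of $\mathcal F_{\rm sm}$ with coefficient $\beta^\circ$. In a neighborhood of its quantile array, the entries are strictly increasing and $\underline m_g(q)<X_g'\beta^\circ<\overline m_g(q)$.

By linear programming duality, $b$ is there the minimum of finitely many functions $\overline\theta(q)$ whose weights satisfy $\sum_g\lambda_gX_g=c$. Each is affine with nonzero gradient. Hence this neighborhood contains a nondegenerate box $\mathcal Q$ on which $b$ agrees with an affine function $b_0$ with gradient $\nu\ne0$.

For $q\in\mathcal Q$ and $s>0$, consider smooth quantile functions with positive derivative and the prescribed endpoints that equal $q_{gk}+s(u-\tau_k)$ near each $\tau_k$. They form a convex set and approximate both extremal step functions in $L^1$. One of them therefore has integral $X_g'\beta^\circ$.

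This defines $F^{q,s}\in\mathcal F_{\rm sm}$, under which $\hat q=q+s(V-\tau)$ with probability tending to one. All limiting probabilities may be computed from this expression.

**Step 2: comparison of slopes.** Let $q$ be uniform on $\mathcal Q$ and independent of $V$. For every fixed $s$, the law of $q+s(V-\tau)$ converges in total variation to the law of $q$, because translation is continuous in $L^1$.

Put $E_N=\sqrt N(\hat b_N-b_0)$. By hypothesis, $E_N(q+V-\tau)=O_p(1)$ for each fixed $q$. Fatou's lemma and dominated convergence give the same for uniform $q$. Given $\zeta>0$, there is consequently an $M$, *independent of $s$*, such that
$$
\limsup_NP\{E_N(q+s(V-\tau))>M\}\le\zeta .
$$

**Step 3: conclusion.** Coverage means $E_N+s\sqrt N\nu'(V-\tau)\ge0$. The variable $\sqrt N\nu'(V-\tau)$ has a normal limit with variance $\sigma^2>0$. The limiting coverage averaged over $q$ is thus at most $\zeta+\Phi(M/(s\sigma))$. Apply Fatou's lemma, then let $s\to\infty$ and $\zeta\to0$.

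Finally, $\Omega=s^2\Omega_1$ under $F^{q,s}$, where $\Omega_1\ne0$ does not depend on $q$. An estimator consistent at $s=1$ converges to $\Omega_1$ under that mixture. By total variation convergence it does so under the mixture with $s=2$ as well, contradicting consistency there. ∎

### A-2. Proof of Theorem 2

If $\Lambda(x)>\alpha$ and $\theta(x,q)\notin C(q)$, then $C$ fails under $F^{x,q}$ with probability greater than $\alpha$. So $\theta(x,q)\in C(q)$ whenever $\Lambda(x)>\alpha$. By log-concavity, every $x$ with $\Lambda(x)\ge\alpha$ is a limit of such points, along the segment joining it to a maximizer of $\Lambda$. Closedness proves the first claim.

For the second, approximate any $Q_g$ almost everywhere by smooth increasing bijections $Q_g^i$ with positive derivative. Then $(Q^i(V),\theta(F^i))\to(Q(V),\theta(F))$ almost surely. The portmanteau theorem, applied to the closed graph, extends coverage to $F$. ∎

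### A-3. Proof of Theorem 3

Let $\rho=\delta/(2J)$ and $W=W_\rho$. By (1), $P(V\notin W)\le\varepsilon$.

**Step 1: one side.** We show that
$$
P(V\in A\cap W)<\alpha.\tag{A.1}
$$
Suppose not, and set $t_j=\sup\{v_j:v\in A\cap W\}$. Then $t\in W$ and $P(V\in W,V\le t)\ge\alpha$. Lemma B.2 gives
$$
\sum_jw_jD_j(v_j)<\gamma\qquad\text{for all }v\in A\cap W.
$$
All summands are nonnegative, so $\gamma>0$.

If $l_j\le u<t_j$, some $v\in A\cap W$ has $v_j>u$. Hence $D_j(u)<\gamma/w_j$. Also $w_j\ge(t_j-l_j)+\delta-2\rho$ and $t_j-l_j\le2\rho$, so $(t_j-l_j)/w_j\le2\rho/\delta=1/J$. Therefore
$$
\gamma=\sum_j\int_{l_j}^{t_j}D_j(u)\,du<\gamma\sum_j\frac{t_j-l_j}{w_j}\le\gamma,
$$
a contradiction. This proves (A.1). Applying it to $-\theta$ handles the lower bound.

**Step 2: two sides.** Put $\rho_0=\sqrt{\log(4G)/(2n)}$. Since $\varepsilon\le1/2$, we have $\rho_0\le\rho$. Moreover $P(V\in W_{\rho_0})\ge1/2>\alpha$. Thus the arrays with rows $(0,\tau+\rho_0)$ and $(\tau-\rho_0,1)$ both have $\Lambda\ge\alpha$, and (2) gives
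$$
U_\alpha\ge\overline\theta-\rho_0R,\qquad L_\alpha\le\underline\theta+\rho_0R.\tag{A.2}
$$

If at most one side of $I_\alpha$ can fail on $W$, the claim follows from (A.1) and $I_\alpha\subseteq C_\alpha$.

Otherwise, take any $v,v'\in W$ such that $q=Q(v)$ and $q'=Q(v')$ satisfy $U_\alpha(q)<\theta<L_\alpha(q')$. The windows within a group are disjoint, so $q'_{gk}\le q_{g,k+1}$. Keeping only the terms $k=0$ and $k=K$ in the difference of the mean bounds gives
$$
\delta\{e(q)+e(q')\}\le\overline\theta(q)-\underline\theta(q')<2\rho_0R,
$$
where the last step uses (A.2). Neither release is interior.

Every failure of $C_\alpha$ on $W$ is therefore a failure of $I_{\alpha/2}$. Two applications of (A.1) at level $\alpha/2$ bound its probability by $\alpha$. ∎

### A-4. Proof of Corollary 1

Validity follows from Theorem 3 at level $\alpha-\varepsilon$. Next, $\max\Lambda\ge P(V\in W_\rho)\ge3/4>\sqrt\alpha$. Concavity of $U_\alpha$ in $\log\alpha$ gives
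$$
U_{\alpha-\varepsilon}-U_\alpha
\le\frac{U_\alpha-U_{\sqrt\alpha}}{\frac12\log(1/\alpha)}\,\log\frac{\alpha}{\alpha-\varepsilon}
\le\frac{4R\varepsilon}{\alpha\log(1/\alpha)}.
$$
The lower endpoint is treated in the same way. Theorem 2 completes the proof. ∎

### A-5. Proof of Proposition 1

The distribution functions of $\sqrt N(\tau-V)$ converge uniformly to that of $Z$. If $P(Z\ge h)>\alpha$, then $x=(0,\tau-h/\sqrt N)$ has $\Lambda(x)\ge\alpha$ for large $N$. Its target value is $\overline\theta+d'h/\sqrt N$.

Conversely, suppose $\Lambda(x)\ge\alpha$ and put $h_j=\sqrt N(\tau_j-x_j)$. Then $P(Z\ge h)\ge\alpha-o(1)$ uniformly in $x$, and (2) gives $\theta(x,q)\le\overline\theta+d'h/\sqrt N$.

The function $\kappa_\alpha$ is finite and concave in $\log\alpha$, hence continuous. The two bounds therefore agree in the limit. ∎

### A-6. Proof of Proposition 2

Let $\beta^*$ be the solution. Optimality implies that $\lambda_g$ is positive at binding upper constraints and negative at binding lower constraints. Hence $\overline\theta(q)=c'\beta^*$.

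Choose $s_0>0$ so that, for all $\beta$ near $\beta^*$ and $g\notin\mathcal A$,
$$
X_g'\beta=(1-s_g)\overline m_g(q)+s_g\underline m_g(q),\qquad s_g\in[s_0,1-s_0].
$$
Put $\zeta=2Ge^{-2ns_0^2\delta^2}$ and $\alpha'=\alpha+2\zeta$. Let $x$ attain $U^\lambda_{\alpha'}(q)$, with group means $\mu_g$ for $g\in\mathcal A$.

Since $\Lambda(x)\ge\alpha$, (1) implies
$$
\tau_k-O(N^{-1/2})\le x_{gk}\le\tau_{k+1}+O(N^{-1/2}).
$$
So $\lambda_g(\mu_g-X_g'\beta^*)\le O(N^{-1/2})$ for each $g\in\mathcal A$. By (A.2), the sum of these terms is at least $-O(N^{-1/2})$. Each therefore tends to zero. The solution $\beta_N$ of $X_g'\beta_N=\mu_g$, $g\in\mathcal A$, thus tends to $\beta^*$.

For $g\notin\mathcal A$, take the $s_g$ associated with $\beta_N$ and set $x_{gk}=\tau_k+s_g(\tau_{k+1}-\tau_k)$. These groups have means $X_g'\beta_N$. By (1), they jointly reproduce their releases with probability at least $1-\zeta$.

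We have constructed a member of $\mathcal F_{\rm lin}$ under which $q$ has probability at least $\alpha'(1-\zeta)>\alpha$. Validity forces $U(q)\ge c'\beta_N=U^\lambda_{\alpha'}(q)$. As in A-4, $U^\lambda_\alpha-U^\lambda_{\alpha'}=O(\zeta)$. ∎

### A-7. Proof of Proposition 3

Fix $z<\Phi^{-1}(\alpha')$ and $M>z$. For small $s>0$, give every group the distribution on $\{1/2,1-s,1\}$ with
$$
F(1/2)=\frac12+\frac{z}{2\sqrt n},\qquad F(1-s)=\frac12+\frac{M}{2\sqrt n}.
$$
Its mean and the one-group bound are
$$
\frac34-\frac{z+2s(M-z)}{4\sqrt n}
\qquad\text{and}\qquad
U_{\alpha'}(1/2)=\frac34-\frac{\Phi^{-1}(\alpha')+o(1)}{4\sqrt n}.
$$
For sufficiently small fixed $s$ and large $n$, the bound $U_n$ therefore fails whenever one median is $1/2$ and all others are $1-s$. This event has limiting probability $G\Phi(z)\{\Phi(M)-\Phi(z)\}^{G-1}$. Let $M\to\infty$ and $z\uparrow\Phi^{-1}(\alpha')$. ∎

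### A-8. Proof of Theorem 4

**Part 1.** Here $\delta\sqrt n\to\infty$, so $\max\Lambda\to1$ by (1). By Theorem 2, it suffices to prove the coverage claim. Fix $\eta\in(0,1)$.

**Step 1: blocks.** Assign index $j$ to level $i\ge1$ if
$$
2^{-i-1}<\min(\tau_j,1-\tau_j)\le2^{-i}.
$$
In each group, split each of the two intervals of level $i$ into $\lceil M2^{5i/16}\rceil$ equal blocks. Put
$$
\rho_i=M2^{-3i/8}n^{-1/2},\qquad \omega_i=\eta\,2^{-9i/16}n^{-1/2}.
$$
Let $W$ be the box with half-width $\rho_i$ at level $i$. Let $E$ contain those $v\in W$ for which $v_j-\tau_j$ oscillates by at most $\omega_i$ within each block of level $i$. Lemma B.3 gives
$$
P(V\notin E)\le CG\sum_{i\ge1}\Big(\frac{2^{-i/2}}{M^4}+\frac{2^{-i/16}}{M\eta^4}\Big)\le\eta
$$
for a sufficiently large fixed $M$. The half-widths, summed over all blocks $B$, satisfy
$$
\sum_B\rho_{i(B)}\le CGM^2n^{-1/2}=o(\delta).\tag{A.3}
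$$

**Step 2: an approximate orthant.** If $A\cap E$ is empty, then $P(V\in A)\le\eta$. Otherwise, choose a reference index in each nonempty block $B$. Choose $v^B\in A\cap E$ whose reference coordinate is within $\omega_{i(B)}$ of its supremum over $A\cap E$.

Set $t_j=v_j^B$ for $j\in B$. Then $t\in W$. Comparing each coordinate with the reference coordinate shows that
$$
v_j\le t_j+3\omega_{i(j)}\qquad\text{for all }v\in A\cap E\text{ and all }j.
$$

**Step 3: removing the shift.** With $s(u)=\min(u,1-u)$, define
$$
\psi(u)=\min\{s(u)^{9/16},\,n^{7/16}s(u)\},\qquad \Gamma(u)=u+12\eta n^{-1/2}\psi(u).
$$
For large $n$, $\Gamma$ is a strictly increasing distribution function on $[0,1]$. Since $\int(\psi')^2\le C$, its chi-squared divergence from the uniform law is at most $C\eta^2/n$. The laws of $Gn$ independent draws from the two distributions thus differ by at most $C\eta$ in total variation.

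For large $n$, we have $s(t_j)\ge s(\tau_j)/2\ge\max(2^{-i(j)-2},1/n)$. Hence $\Gamma(t_j)\ge t_j+3\omega_{i(j)}$. The order statistics from $\Gamma$ are distributed as $\Gamma^{-1}(V)$, so
$$
P(V\in A\cap E)\le P(V\le\Gamma(t))\le P(V\le t)+C\eta .
$$

**Step 4: conclusion.** Suppose $P(V\in A)\ge\alpha+(C+2)\eta$. Then $P(V\in W,V\le t)\ge\alpha$, and Lemma B.2 applies with $w_j\ge\delta/2$. It gives $\gamma>0$ and $\sum_jD_j(v_j^B)<2\gamma/\delta$ for every $B$. Consequently
$$
\gamma\le\sum_B2\rho_{i(B)}\sum_{j\in B}D_j(v^B_j)\le\frac{4\gamma}{\delta}\sum_B\rho_{i(B)} .
$$
This contradicts (A.3) for large $n$, uniformly in $F$. Let $\eta\downarrow0$.

**Part 2.** Put all groups but the first at their upper support endpoints, and rescale the first to $[0,1]$. The other groups then add the same constant to $\theta$ and to the function $\overline U$ of Lemma B.5, so we omit them.

Let $q^{k,k'}$ consist of $k$ zeros, then $k'-k$ halves, then ones. For every $F$,
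$$
P_F(\hat q\le q^{k,k'})=P\{V_k\le F(0),\ V_{k'}\le F(1/2)\},\qquad
\theta(F)\le1-\frac{F(0)+F(1/2)}2 .
$$

Let $Z=(\mathbb B(1/3),\mathbb B(2/3))$, and define $\kappa$ by $P\{Z\ge(\kappa,\kappa)\}=\alpha$. By exchangeability and log-concavity, $\kappa$ is the maximum of $(h_1+h_2)/2$ subject to $P(Z\ge h)\ge\alpha$. If $\tau_k\to1/3$ and $\tau_{k'}\to2/3$, the argument of A-5 yields
$$
\overline U(q^{k,k'})\le1-\frac{\tau_k+\tau_{k'}}2+\frac{\kappa+o(1)}{\sqrt n}.\tag{A.4}
$$

Fix such $k,k'$ and put $r=\lceil(K+1)/\sqrt n\rceil$. The numbers $r\sqrt n/(K+1)$ are bounded and at least one. Pass to a subsequence on which $\alpha_n^*$ tends to its lower limit and these numbers tend to some $s\ge1$.

Take $F$ on $\{0,1/2,1\}$ with
$$
F(0)=\tau_k-\frac{\kappa+\eta}{\sqrt n},\qquad F(1/2)=\tau_{k'}-\frac{\kappa+\eta}{\sqrt n}.
$$
By (A.4), its mean eventually exceeds both $\overline U(q^{k,k'})$ and $\overline U(q^{k+r,k'-r})$. By monotonicity, $\overline U$ fails whenever $\hat q$ lies at or below either array. Lemma B.3 shows that shifting an index by $r$ changes $V-\tau$ by $o_p(n^{-1/2})$. The probability of this event therefore tends to
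$$
P\big\{Z\ge(\kappa+\eta,\kappa+\eta)\ \text{ or }\ Z\ge(\kappa+\eta+s,\kappa+\eta-s)\big\}.
$$
This exceeds $\alpha$ at $\eta=0$, and hence for small $\eta>0$. Lemma B.5 completes the proof. ∎

### A-9. Proof of Theorem 5

**Part 1.** Let $\rho=\sqrt{2\log n/n}$ and $W=W_\rho$. For large $n$, (1) gives $P(V\notin W)\le2n^{-3}$. In particular $\max\Lambda\to1$, so it again suffices to prove coverage.

Theorem 3 handles $J\le n^{1/3}$. Assume $J>n^{1/3}$, fix $\eta>0$, and suppose $P(V\in A)\ge\alpha+2\eta$.

**Step 1: tail probabilities.** Put $S_j(u)=P(V_j>u)$ and $T_j(u)=P(V\in A,V_j>u)$. Given $V_j=u$, each other order statistic in that group has the form $u\xi$ or $u+(1-u)\xi$, where the joint law of the variables $\xi\in[0,1]$ does not depend on $u$. Hence $P(V\in A\mid V_j=u)$ is nonincreasing in $u$, and so is $T_j/S_j$.

Choose $u_j<t_j$ with $T_j(u_j)=\eta/\sqrt J$ and $T_j(t_j)=\eta/J$. For large $n$, both lie in the $j$th window. A union bound gives
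$$
P(V\in W,V\le t)\ge\alpha+\eta-2n^{-3}\ge\alpha .
$$

**Step 2: an integral inequality.** Lemma B.2 gives $\gamma>0$ and $\sum_jD_j(v_j)<2\gamma/\delta$ on $A\cap W$. Define
$$
a_j=\frac{\delta}{2\gamma}E\big[D_j(V_j)\mathbf 1\{V\in A\cap W\}\big],\qquad\text{so that }\sum_ja_j\le1 .
$$
For $l_j\le u\le t_j$, the event $\{V\in A\cap W,\ V_j>u\}$ has probability at least $T_j(u)/2>0$. Monotonicity of $D_j$ therefore gives
$$
D_j(u)\le\frac{2\gamma}{\delta}\min\Big\{1,\frac{2a_j}{T_j(u)}\Big\}.
$$
Integrating, summing, and dividing by $2\gamma/\delta$, we obtain
$$
\frac\delta2\le\sum_j\int_{l_j}^{t_j}\min\Big\{1,\frac{2a_j}{T_j(u)}\Big\}\,du.\tag{A.5}
$$

**Step 3: the right side vanishes.** The ranges $u\le u_j$ contribute at most $4\rho\sqrt J/\eta=o(1)$.

Call $j$ exceptional if $S_j(u_j)>J^{-1/4}$. Take any $m\le\sqrt J$ exceptional indices from distinct groups. A union bound and independence give
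$$
\alpha\le P(V_j\le u_j\text{ for these indices})\le\exp(-mJ^{-1/4}).
$$
For large $n$, there are thus at most $KJ^{1/4}\log(1/\alpha)$ exceptional indices. Each contributes at most $2\rho$, for a total of $o(1)$.

For every other index, $S_j(u_j)\le n^{-1/12}$. By Lemma B.4, the hazard of $V_j$ on $[u_j,1)$ is at least $H=C^{-1}\sqrt{n\log n}$. Since $T_j/S_j$ is nonincreasing,
$$
T_j(u)\ge\frac\eta J\,e^{H(t_j-u)},\qquad u_j\le u\le t_j .
$$
These ranges contribute at most $2J/(\eta H)=o(1)$. Together the three bounds contradict (A.5), uniformly in $F$.

**Part 2.** Rescale the supports to $[0,1]$. Surplus groups can be placed at one, so assume $G\le n$. Let $S$ be the survival function of $V_{gK}$, and define $x_0<x_1$ by
$$
S(x_0)=\frac{4\log(1/\alpha)}G,\qquad S(x_1)=\frac{2\log(1/\alpha)}G .
$$
The hazard integrates to $\log2$ over $[x_0,x_1]$. Lemma B.4 therefore gives $G(x_1-x_0)\to\infty$.

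Suppose all but $m\le G/2$ groups in a release $q$ report only zeros. If $P_F(\hat q\le q)>\alpha$, the product of $1-S(F_g(0))$ over those $G-m$ groups exceeds $\alpha$. Let $\bar x$ be the average of their values $F_g(0)$. Log-concavity of $1-S$ gives $\{1-S(\bar x)\}^{G/2}>\alpha$, so $\bar x\ge x_1$. Hence
$$
\overline U(q)\le G(1-x_1)+m .
$$

Now give each group mass $x_0$ at zero and the rest at one. Then $\theta=G(1-x_0)$, while $m$ is binomial with mean $4\log(1/\alpha)$. Thus $\theta>\overline U(\hat q)$ with probability tending to one. Apply Lemma B.5. ∎

## Supplemental Material B: Technical Lemmas

Lemmas B.2–B.5 use the normalization of Supplemental Material A.

**Lemma B.1 (Log-concavity).** The function $\Lambda$ is continuous and log-concave. Consequently, $I_\alpha$ is a compact interval or empty, and $U_\alpha$ and $-L_\alpha$ are concave in $\log\alpha$ wherever they are finite. The same concavity holds for $\kappa_\alpha$.

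*Proof.* The density of $V$ is proportional to a product of nonnegative powers of its spacings, so it is log-concave. The set of $(x,v)$ satisfying the inequalities that define $\Lambda$ is convex. Marginals of log-concave functions are log-concave (Prékopa, 1973), which proves the claim for $\Lambda$. Continuity holds because $V$ has a density. The remaining claims follow from linearity of (2), and from the same argument with the Gaussian density. ∎

**Lemma B.2 (Basic inequality).** Let $W=\prod_j[l_j,l_j']\subset(0,1)^J$, with the intervals in each group disjoint and increasing in $k$. Let $t\in W$ satisfy $P(V\in W,V\le t)\ge\alpha$. Put $t_{g0}=0$ and
$$
w_{gk}=t_{gk}-t_{g,k-1},\qquad D_j(u)=Q_g(u)-Q_g(l_j),\qquad\gamma=\sum_j\int_{l_j}^{t_j}D_j(u)\,du .
$$
Then $\sum_jw_jD_j(v_j)<\gamma$ for every $v\in A\cap W$.

*Proof.* The array $x$ with rows $(0,t_{g1},\dots,t_{gK})$ has $\Lambda(x)\ge\alpha$. Put
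$$
\theta_0=\sum_jw_jQ_g(l_j)+\sum_g(1-t_{gK})\overline y_g .
$$
Then
$$
U_\alpha(Q(v))\ge\theta(x,Q(v))=\theta_0+\sum_jw_jD_j(v_j).
$$
On $(t_{g,k-1},l_{gk}]$ we have $Q_g\le Q_g(l_{gk})$, and above $t_{gK}$ we have $Q_g\le\overline y_g$. Integration gives $\theta(F)\le\theta_0+\gamma$. The claim follows from the definition of $A$. ∎

**Lemma B.3 (Oscillation).** Fix a group of size $n$, and put $V_0=0$ and $V_{K+1}=1$. Over the grid points in an interval of length $\ell$, the oscillation of $V_k-\tau_k$ exceeds $y$ with probability at most $C\ell^2/(n^2y^4)$.

*Proof.* A difference $V_{k'}-V_k$ with $k<k'$ is either constant or has a $\mathrm{Beta}(r,n+1-r)$ law, where $|r-n(\tau_{k'}-\tau_k)|\le2$. Its fourth central moment is at most $Cr^2/n^4$. Since $n\delta\ge1$,
$$
E\big|(V_{k'}-\tau_{k'})-(V_k-\tau_k)\big|^4\le C(\tau_{k'}-\tau_k)^2/n^2 .
$$
Now use Theorem 10.2 of Billingsley (1999). It implies that if $s_0=0$ and $E|s_{k'}-s_k|^4\le(\sum_{k<i\le k'}u_i)^2$ for nonnegative numbers $u_i$, then $P(\max_k|s_k|>y)\le C(\sum_iu_i)^2/y^4$. ∎

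**Lemma B.4 (Hazard).** Fix $\tau\in(0,1)$ and $0<a<a'$. A uniform order statistic of rank $r=n\tau+O(1)$ has a log-concave distribution function and a nondecreasing hazard. For large $n$, its hazard lies between $C^{-1}\sqrt{n\log n}$ and $C\sqrt{n\log n}$ wherever its survival probability lies in $[n^{-a'},n^{-a}]$.

*Proof.* The density $f$ is log-concave, which gives the first statement. With $u_0=(r-1)/(n-1)$,
$$
(\log f)'(u)=-\frac{(n-1)(u-u_0)}{u(1-u)}.
$$
Put $\sigma^2=\tau(1-\tau)$ and $z=\sqrt n(u-u_0)/\sigma$. By (1), the mass outside $|z|\le\log n$ is smaller than every power of $n$. Integrating the display and normalizing gives $f(u)=(1+o(1))\sqrt n\,\phi(z)/\sigma$ uniformly on that range.

Thus the survival probability is $(1+o(1))\{1-\Phi(z)\}$ for $|z|=O(\sqrt{\log n})$. The stated range corresponds to $z\asymp\sqrt{\log n}$, and Mills' ratio gives the result. ∎

**Lemma B.5 (Monotone competitors).** Let
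$$
\overline U(q)=\sup\{\theta(F):P_F(\hat q\le q)>\alpha\}.
$$
This function is nondecreasing. Every bound lying at or below all valid monotone upper bounds is at most $\overline U$.

*Proof.* Monotonicity is immediate. For a fixed $q$, report $\overline U(q)$ when $\hat q\le q$, and $\sum_g\overline y_g$ otherwise. This rule is monotone. It can fail only if $\theta(F)>\overline U(q)$ and $\hat q\le q$. For such $F$, the latter event has probability at most $\alpha$. The rule is therefore valid, and its value at $q$ is $\overline U(q)$. ∎
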